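# An Efficient Approximation Scheme for Steiner Tree Reoptimization and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a minimum Steiner tree can be repaired after its instance changes. Given an optimal tree and $q$ modifications, each adding or removing a terminal or changing the cost of an edge, we compute a $(1+\varepsilon)$-approximate tree for the new instance in time $2^{q\cdot 2^{O(1/\varepsilon)}}(m+n\log n)$. The best earlier schemes treat one modification in time $n^{f(\varepsilon)}$, with $f$ exponential in $1/\varepsilon^2$. We also show that, unless NP has subexponential-time algorithms, the doubly exponential dependence on $1/\varepsilon$ is necessary for a single modification of any of these types. Under the same assumption, the best polynomial-time ratio for a single modification is $1+\Theta(1/\log\log n)$.

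## 1 Introduction

A network is usually designed once and then repaired many times. An operator may spend weeks finding the cheapest way to connect its customers, and soon afterwards a customer leaves or a leased line becomes more expensive. Reoptimization asks how much of the earlier effort can be reused. The input contains a good solution for one instance, and the task is to solve a slightly different instance.

The Minimum Steiner Tree (SMT) problem is one of the most studied problems in this model. From scratch it is APX-hard [1] and can be approximated within $\ln 4+\varepsilon$ [7]. Four modifications are standard: removing a terminal, adding a terminal, increasing the cost of an edge and decreasing it. Bilò and Zych [3] obtained the ratio $1.218$ for terminal removal and $1.279$ for edge cost increase. Goyal and Mömke [11] lowered these to $1.204$ and $1.256$.

The best known result is due to Bilò [2], who gave a polynomial-time approximation scheme for each of the four modifications. His schemes enumerate the parts of the old tree to be replaced. For terminal removal and edge cost increase the resulting time bound is $n^{2^{\Theta(1/\varepsilon^2)}}$. All four problems are strongly NP-hard and have no fully polynomial scheme unless P = NP (see [2]). This leaves open whether the exponent of $n$ has to depend on $\varepsilon$, and what the right dependence on $\varepsilon$ is.

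We answer both questions. Theorem 1 gives one deterministic algorithm for any combination of $q$ modifications. Starting from an optimal tree, it returns a $(1+\varepsilon)$-approximation in time
$$2^{q\cdot 2^{O(1/\varepsilon)}}(m+n\log n)$$
on graphs with $n$ vertices and $m$ edges. For fixed $\varepsilon$ this is near-linear for constant $q$ and polynomial for $q=O(\log n)$. For constant $q$ it also gives the ratio $1+O(1/\log\log n)$ in almost linear time. If the given tree exceeds the old optimum by $\Delta$, the guarantee worsens only by the additive term $(1+\varepsilon)\Delta$.

Theorem 2 gives lower bounds for each single modification, even when both instances are metric and the given tree is optimal. The ratio $1+\kappa/\log n$ is NP-hard to achieve for some constant $\kappa>0$. Moreover, suppose that for some $\eta>0$, 3-SAT on formulas of length $N$ cannot be decided in time $2^{O(N^\eta)}$. Then no scheme runs in time $n^{2^{o(1/\varepsilon)}}$, and no polynomial-time algorithm has ratio $1+o(1/\log\log n)$.

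The algorithm deletes the most expensive pieces of the old tree and reconnects the rest optimally, once. Its analysis rests on an exchange property of two forests, Lemma 3. The idea of repairing the old and the new optimum alternately and averaging a telescoping sum is Bilò's [2]. Paying for paths from Steiner vertices to terminals goes back to Borchers and Du [5] and was brought to reoptimization in [11]. In [2] these two steps are applied one after the other, which leads to exchanges of size $2^{\Theta(1/\varepsilon^2)}$. We pay for paths only on the boundary of the exchanged part. One averaging argument then covers both errors, and size $2^{O(1/\varepsilon)}$ suffices.

## 2 Preliminaries

We first fix the underlying problem.

**Definition 1.** Minimum Steiner Tree Problem (SMT)

*Instance:* a connected graph $G=(V,E)$, non-negative rational edge costs $c$, and a non-empty terminal set $S\subseteq V$;
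*Solution:* a Steiner tree, that is, a tree in $G$ whose vertices include $S$;
*Objective:* minimize the total cost of the tree.

An instance is *metric* if $G$ is complete and $c$ satisfies the triangle inequality. Replacing an instance by its metric closure does not change the optimal cost. Our algorithm does not need metricity.

**Definition 2.** SMT under $q$ modifications

*Instance:* two SMT instances $(G,c,S)$ and $(G,c',S')$ and a Steiner tree $T$ for the first, where $D=\{e: c(e)\ne c'(e)\}$ and $q=|D|+|S\setminus S'|+|S'\setminus S|\geq 1$;
*Solution:* a Steiner tree for $(G,c',S')$.

The two problems of [3] are special cases with $q=1$ and $T$ optimal. We write $\mathrm{opt}$ and $\mathrm{opt}'$ for the two optimal costs, fix an optimal tree $T'$ for the new instance, and put
$$\Delta=c(T)-\mathrm{opt},\qquad U=\mathrm{opt}'+\Delta .$$
Thus $U=\mathrm{opt}'$ when $T$ is optimal.

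**Observation 1.** *We may assume that all leaves of $T$ lie in $S$ and all leaves of $T'$ lie in $S'$, since pruning other leaves does not increase any cost.*

We identify subgraphs with their edge sets when no confusion arises. For edge sets we write $X-Y$ for the difference and $c(X)$ for the total cost. Logarithms are binary, and running times of our algorithms count arithmetic operations.

Let $R$ be a set of vertices. An *$R$-forest* is an edge-weighted forest that contains $R$ and in which every vertex outside $R$ has degree at least two. Vertices of $R$ may be isolated, and every tree of the forest meets $R$. The *key vertices* are the vertices of $R$ and the vertices of degree at least three. A *segment* is a path between two key vertices with no key vertex in its interior. The segments partition the edges. In particular, $T$ is an $S$-forest, and its segments are always taken with respect to $S$.

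An edge set $H$ *preserves* an $R$-forest $F$ if any two vertices of $R$ that are connected in $F$ are also connected in $H$.

SMT with $k$ terminals can be solved exactly in time $O(3^kn+2^k(m+n\log n))$ [8, 9]. The following use of this fact is due to Böckenhauer et al. [4].

**Lemma 1.** *Let $F\subseteq E$ be such that $k$ components of $(V,F)$ meet $S'$. There is a procedure* Connect *that finds, in time $O(3^k(m+n\log n))$, a Steiner tree for $(G,c',S')$ whose cost is at most $c'(F\cup H)$ for every edge set $H$ connecting $S'$.*

*Proof.* Set the costs of the edges of $F$ to zero and choose one vertex of $S'$ from each of the $k$ components. Compute an optimal Steiner tree $Q$ for the chosen vertices. Then $F\cup Q$ connects $S'$, and $c'(Q-F)\le c'(H-F)$. Return a Steiner tree contained in $F\cup Q$. ∎

## 3 The SMT problem under $q$ modifications

We prove three structural lemmas before giving the algorithm. The first attaches every vertex of a forest to a vertex of $R$, so that the forest can be cut into two parts at a price that depends only on their common boundary.

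**Definition 3.** Let $F$ be an $R$-forest and $A\subseteq E(F)$. The *boundary* $\partial A$ is the set of vertices outside $R$ that are incident both to an edge of $A$ and to an edge of $F-A$.

Note that $\partial(F-A)=\partial A$.

**Lemma 2.** *Let $F$ be an $R$-forest in which every vertex outside $R$ has degree at least three. One can choose for each vertex $v$ a path $P(v)\subseteq F$ from $v$ to a vertex $\ell(v)\in R$, with $\ell(v)=v$ for $v\in R$, so that the following hold.*

*(a) $\sum_{v\notin R}(\deg_F(v)-2)\,c(P(v))\le c(F)$.*

*(b) For $A\subseteq E(F)$, let $A^+=A\cup\bigcup_{x\in\partial A}P(x)$. Every endpoint $v$ of an edge of $A$ is connected to $\ell(v)$ in $A^+$.*

*Proof.* Root each tree at a vertex of $R$. We define the paths bottom-up and write $\lambda(v)=c(P(v))$. For $v\in R$ the path has no edges. For $v\notin R$, choose a child $u$ minimizing $c(vu)+\lambda(u)$, and let $P(v)$ be the edge $vu$ followed by $P(u)$.

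A vertex $v\notin R$ has $\deg_F(v)-1$ children, so
$$(\deg_F(v)-1)\lambda(v)\le\sum_{u\text{ child of }v}\bigl(c(vu)+\lambda(u)\bigr).$$
Summed over all $v\notin R$, the right-hand sides are at most $c(F)+\sum_{u\notin R}\lambda(u)$. This gives (a).

For (b), follow $P(v)$ from $v$ as long as its edges belong to $A$. If we reach $\ell(v)$, we are done. Otherwise we stop at a vertex $x\notin R$ whose next edge is not in $A$. The vertex $x$ is also incident to an edge of $A$: the last edge traversed or, if $x=v$, the edge given in the statement. Hence $x\in\partial A$. The rest of $P(v)$ is $P(x)$, which lies in $A^+$. ∎

The next lemma is the main tool. It shows that two forests with few trees can trade their connectivity requirements, at a small increase in total cost, while the first keeps all but a bounded number of its segments.

**Lemma 3.** *Let $F_1,F_2$ be $R$-forests in $G$ with $p_1$ and $p_2$ trees. Put $p=p_1+p_2-2$ and $C=c(F_1)+c(F_2)$. For every integer $L\ge1$ there are edge sets $H_1,H_2\subseteq F_1\cup F_2$ such that*

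- *$H_1$ preserves $F_2$, and $H_2$ preserves $F_1$;*
- *$c(H_1)+c(H_2)\le(1+3/L)\,C$;*
- *$H_1$ contains all but at most $p\,6^L/30$ segments of $F_1$.*

*Proof.* Replace every segment by one edge of the same cost, and regard the two forests as having no common edges and no common vertices outside $R$. It suffices to prove the lemma in this setting, because mapping an edge set back to $G$ keeps its connections and does not increase its cost. Apply Lemma 2 to both forests.

For an edge $e=uv$ of either forest, let $\hat e$ be an edge, possibly a loop, between $\ell(u)$ and $\ell(v)$. For an edge set $X$, let $\widehat X$ be the multigraph on $R$ with the edges $\hat e$ for $e\in X$. Two vertices of $R$ are connected in $\widehat{F_i}$ exactly when they are connected in $F_i$. Indeed, $\ell$ maps a path between them to a walk between them, and $\ell(v)$ always lies in the tree of $v$. Moreover, Lemma 2(b) gives the following property.

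> (∗) If $X_1\subseteq F_1$ and $X_2\subseteq F_2$, then vertices connected in $\widehat{X_1}\cup\widehat{X_2}$ are connected in $X_1^+\cup X_2^+$.

We construct increasing sequences $\emptyset=A_i^0\subseteq A_i^1\subseteq\dots\subseteq A_i^L\subseteq F_i$ for $i=1,2$. Suppose that $A_1^j$ and $A_2^j$ are defined.

The multigraph $\widehat{F_1-A_1^j}$ has at most $p_1+|A_1^j|$ components. Scan the edges $e$ of $F_2$, and add $\hat e$ to it whenever $\hat e$ joins two different components. Let $Z_2^j\subseteq F_2$ be the set of edges selected. Then $|Z_2^j|\le p_1-1+|A_1^j|$, and
$$\widehat{F_1-A_1^j}\ \cup\ \widehat{Z_2^j}\quad\text{preserves }F_2. \tag{1}$$
Define $Z_1^j\subseteq F_1$ symmetrically. The set $A_i^{j+1}$ consists of $A_i^j$, of $Z_i^j$, and, for each $v\in\partial A_i^j$, of two edges of $F_i-A_i^j$ incident to $v$. If $v$ has only one such edge, we take that edge.

Let $a_j=|A_1^j|+|A_2^j|$. The two boundaries together have at most $2a_j$ vertices. Hence $a_{j+1}\le a_j+(p+a_j)+4a_j$, and by induction
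$$a_j\le p\,(6^j-1)/5. \tag{2}$$

Let $b_j$ be the sum of $c(P(v))$ over $v\in\partial A_1^j\cup\partial A_2^j$. Consider a vertex $v\notin R$ of degree $d\ge3$. When it first appears on a boundary, at most $d-1$ of its edges are missing. In each round that it spends on the boundary, it gains two of them or the last one. So it is on the boundary for at most $\lceil(d-1)/2\rceil\le d-2$ values of $j$. By Lemma 2(a),
$$\sum_{j=0}^{L}b_j\le C. \tag{3}$$

For $0\le j<L$ define
$$H_1^j=(F_1-A_1^j)^+\cup(A_2^{j+1})^+,\qquad H_2^j=(F_2-A_2^j)^+\cup(A_1^{j+1})^+ .$$
Since $Z_2^j\subseteq A_2^{j+1}$, statements (1) and (∗) show that $H_1^j$ preserves $F_2$. Symmetrically, $H_2^j$ preserves $F_1$. With $x_j=c(A_1^j)+c(A_2^j)$ we have
$$c(H_1^j)+c(H_2^j)\le C+(x_{j+1}-x_j)+b_j+b_{j+1}.$$
Sum over $j=0,\dots,L-1$. The differences add up to $x_L\le C$, and by (3) the boundary terms add up to at most $2C$. So some $j$ satisfies $c(H_1^j)+c(H_2^j)\le(1+3/L)C$. Finally, $H_1^j$ contains $F_1-A_1^j$, and $|A_1^j|\le p\,6^{L-1}/5$ by (2). ∎

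The error in Lemma 3 is proportional to the cost of both forests. After a terminal removal or a cost decrease, however, $T$ can be arbitrarily more expensive than $T'$. For one removed terminal, [3] and [2] deal with this by deleting a path that starts at that terminal. The following lemma works for all modifications at once.

**Lemma 4.** *There is a union $Y$ of at most $2q$ segments of $T$ such that $c(T-Y)\le 2U$.*

*Proof.* Let $F'=T'-D$. Then $c(F')=c'(F')\le\mathrm{opt}'$, and at most $|D|+1+|S\setminus S'|\le q+1$ components of $(V,F')$ meet $S$. Choose one vertex of $S$ in each of them, and let $T_0$ be the smallest subtree of $T$ containing the chosen vertices. It is a union of segments. The set $T_0\cup F'$ connects $S$, so $\mathrm{opt}\le c(T_0)+\mathrm{opt}'$. Equivalently,
$$c(T-T_0)\le U. \tag{4}$$

Let $B$ be the set of vertices of degree at least three in $T_0$. Since $T_0$ has at most $q+1$ leaves, $|B|\le q-1$. Consider a key vertex $v\notin S\cup B$ of $T$. It has at least three branches in $T$, and at most two of them contain edges of $T_0$. A remaining branch contains a leaf of $T$, so $v$ is connected to $S$ in $T-T_0$. Hence the key vertices of $T$ lie in at most $(q+1)+(q-1)=2q$ components of $(V,(T-T_0)\cup F')$.

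As long as they lie in more than one component, some segment of $T$ has its ends in different components. This segment belongs to $T_0$, and we add it. Let $Y\subseteq T_0$ be the union of the fewer than $2q$ segments added. Then $(T-T_0)\cup F'\cup Y$ connects $S$, so
$$\mathrm{opt}\le c(T-T_0)+\mathrm{opt}'+c(Y).$$
Equivalently, $c(T_0-Y)\le U$. Adding (4) completes the proof. ∎

We can now describe the algorithm. Lemma 3 will provide a good new solution that omits only a bounded number of segments of $T$. The algorithm does not have to find them. An expensive segment can be deleted in any case, because Connect buys it back if it is needed. A cheap segment can be kept in any case, because few of them are kept by mistake.

---

**Algorithm 1** Repair

**Input:** an instance of SMT under $q$ modifications and an integer $L\ge1$

1. Delete from $T$ every segment that contains an edge of $D$.
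2. Delete the $K=2q+qL6^L$ most expensive remaining segments, or all of them if there are fewer.
3. Let $F$ be the set of edges that are left.

**Output:** the tree computed by Connect for $(G,c',S')$ and $F$

---

The following theorem is the main result of this section.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, Algorithm 1 with $L=\lceil10/\varepsilon\rceil$ runs in time $2^{q\cdot2^{O(1/\varepsilon)}}(m+n\log n)$ and returns a Steiner tree for $(G,c',S')$ of cost at most*
$$(1+\varepsilon)\bigl(\mathrm{opt}'+c(T)-\mathrm{opt}\bigr).$$
*In particular, if $T$ is optimal, the result is a $(1+\varepsilon)$-approximation.*

*Proof.* At most $|D|+K$ segments are deleted. So at most $|D|+K+1+|S'\setminus S|\le K+q+1$ components of $(V,F)$ meet $S'$, and the running time follows from Lemma 1.

Let $\Sigma$ be the union of the segments deleted in Step 1 and of the $2q$ most expensive other segments (all of them, if there are fewer). Let $R$ consist of $S\cup S'$, the endpoints of the edges of $D$, and the ends of the at most $3q$ segments in $\Sigma$. Let $F_1$ and $F_2$ be the forests with edge sets $T-\Sigma$ and $T'-D$. The vertex set of each consists of $R$ and the endpoints of its edges.

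A vertex of $F_1$ outside $R$ has the same degree in $F_1$ as in $T$. Hence $F_1$ is an $R$-forest, and each of its segments lies within one segment of $T$. Likewise, $F_2$ is an $R$-forest. Both forests avoid $D$, so $c$ and $c'$ agree on them. By Lemma 4 and the choice of $\Sigma$,
$$c(F_1)\le2U,\qquad c(F_2)\le\mathrm{opt}'\le U. \tag{5}$$

Next we count trees. Deleting the segments of $\Sigma$, with their inner vertices, splits $T$ into at most $3q+1$ trees. At most $2q$ vertices of $R$ lie outside them, so $p_1\le5q+1$. Deleting $D$ splits $T'$ into at most $q+1$ trees. At most $2q+6q$ vertices of $R$ lie outside them, so $p_2\le9q+1$. Thus $p\le14q$. Let $H_1,H_2$ be given by Lemma 3.

A path of $T$ between two vertices of $S$ splits into segments of $\Sigma$ and paths of $F_1$ with both ends in $R$. Since $H_2$ preserves $F_1$, the set $H_2\cup\Sigma$ connects $S$. Therefore $\mathrm{opt}\le c(H_2)+c(T)-c(F_1)$, that is,
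$$c(H_2)\ge c(F_1)-\Delta .$$
Together with Lemma 3 and (5), this gives
$$c(H_1)\le c(F_2)+\Delta+9U/L .$$
In the same way, since $H_1$ preserves $F_2$, the set $H=H_1\cup(T'\cap D)$ connects $S'$. Its cost is
$$c'(H)=c(H_1)+\mathrm{opt}'-c(F_2)\le(1+9/L)\,U. \tag{6}$$

It remains to bound the cost of the edges kept by mistake. If $F$ is non-empty, it arises from $F_1$ by deleting the $qL6^L$ most expensive segments of $T$ contained in $F_1$. By (5), each segment of $T$ in $F$ then costs at most $2U/(qL6^L)$. The set $H_1$ contains all but at most $14q\,6^L/30\le q\,6^L/2$ segments of $F_1$. So $F-H$ is covered by at most $q\,6^L/2$ segments of $T$ in $F$, and $c'(F-H)\le U/L$.

By Lemma 1 and (6), the output costs at most $c'(F\cup H)\le(1+10/L)\,U\le(1+\varepsilon)U$. ∎

**Corollary 1.** *If $T$ is optimal and $q\le(\log n)^{1/4}$, then a $(1+O(1/\log\log n))$-approximation can be computed in time $m\cdot n^{o(1)}$.*

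*Proof.* Take $L=\max\{1,\lfloor(\log\log n)/6\rfloor\}$. For large $n$ we have $L6^L\le16^L\le(\log n)^{2/3}$. Hence $K+q+1=O((\log n)^{11/12})$, and $3^{K+q+1}=n^{o(1)}$. ∎

## 4 Lower bounds

In this section we show that the dependence on $\varepsilon$ in Theorem 1 and the ratio in Corollary 1 are optimal up to the constants in the $O(\cdot)$ terms, under the following assumption.

**Hypothesis 1.** *There is $\eta>0$ such that no deterministic algorithm decides 3-SAT on formulas of length $N$ in time $2^{O(N^\eta)}$.*

This is the assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. It follows from the Satisfiability Hypothesis of Stearns and Hunt, which is not affected by the recent refutations of the Exponential Time Hypothesis (see [6]).

We use the PCP theorem in its bounded-occurrence form [10].

**Lemma 5.** *There are a rational $\delta\in(0,1)$ and a polynomial-time map from 3-CNF formulas $\psi$ to formulas $\varphi$ with the following properties. The formula $\varphi$ has $2^k$ clauses for some $k\geq1$, each clause has three literals, and each variable occurs at most five times. If $\psi$ is satisfiable, so is $\varphi$. Otherwise every assignment violates at least a $\delta$ fraction of the clauses of $\varphi$.*

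To make the number of clauses a power of two, one adds clauses on fresh variables to the formula of [10]. This loses at most a factor of two in $\delta$.

The reduction has two steps. The first builds a weighted independent set instance in which a change at one vertex spreads through a binary tree to all clauses. Every level of the tree has constant weight, so a constant additive gap appears in an instance of total weight only $O(k)$. The second step turns this instance into an SMT instance. The clause gadgets and the passage from vertex covers to Steiner trees follow the classical reductions [12, 1].

Take a complete binary tree of depth $k$ with root $o$, whose leaves are the clauses of $\varphi$. We define a vertex-weighted graph $G_\varphi$, depending on a parameter $\beta\in\{0,\delta\}$.

- Each node $u$ of the tree has a clique $C_u$ that contains one *passive* vertex $a_u$. If $u$ is an inner node, $C_u$ also contains one *active* vertex $b_u$. If $u$ is a leaf, $C_u$ also contains three active vertices, one for each literal of the clause.
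- For an inner node $u$, the vertex $b_u$ is adjacent to the passive vertices of both children of $u$.
- Vertices that represent complementary literals are adjacent.
- If $u$ has depth $i$, each vertex $x\in C_u$ has weight $w(x)=2^{-i}$. The only exception is $w(b_o)=1+\beta$.

The graph has maximum degree at most $7$ and total weight $2k+4+\beta\le2k+5$. The passive vertices form an independent set $I_0$ of weight $k+1$. Let $\alpha$ be the maximum weight of an independent set. For a vertex $s$, let $\alpha_s$ be the maximum weight of an independent set that avoids $s$.

**Lemma 6.**

*(A) Let $\beta=0$ and $s=a_o$. Then $I_0$ attains $\alpha$. If $\psi$ is satisfiable then $\alpha_s=k+1$, and otherwise $\alpha_s\le k+1-\delta$.*

*(B) Let $\beta=\delta$ and $s=b_o$. Then $I_0$ attains $\alpha_s$. If $\psi$ is satisfiable then $\alpha=k+1+\delta$, and otherwise $\alpha\le k+1$.*

*Proof.* Let $I$ be an independent set. Call a node $u$ *empty* if $I\cap C_u=\emptyset$, and let $z$ be the sum of $2^{-\mathrm{depth}(u)}$ over the empty nodes. Then
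$$w(I)=\begin{cases}k+1-z+\beta&\text{if }b_o\in I,\\ k+1-z&\text{otherwise.}\end{cases}\tag{7}$$
This proves both claims about $I_0$.

If $\psi$ is satisfiable, take all vertices $b_u$ and, for a satisfying assignment of $\varphi$, one true literal from each clause. This set is independent and avoids $a_o$. Its weight is $k+1+\beta$, which is the maximum by (7).

Now let $\psi$ be unsatisfiable, and suppose that $a_o\notin I$. The literals in $I$ are consistent, so some assignment makes them all true. If the path from $o$ to a leaf has no empty node, then by induction $I$ contains an active vertex at every node of the path, and the clause at that leaf is satisfied. Hence every violated clause lies in the subtree of an empty node. The subtree of a node of depth $i$ contains a $2^{-i}$ fraction of the clauses, so $z\ge\delta$ and $w(I)\le k+1+\beta-\delta$.

This proves (A). It also proves (B), because a set containing $a_o$ avoids $b_o$ and so has weight at most $k+1$. ∎

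For the second step, fix $\beta$ and $s$ as in (A) or (B). We build a graph $\Gamma$ that contains the vertices of $G_\varphi$ as non-terminals, together with the following vertices and edges.

- A vertex $r$ is joined to each $x\in V(G_\varphi)$ at cost $w(x)$.
- For each edge $f=xy$ of $G_\varphi$, a vertex $t_f$ is joined to $x$ and to $y$, each at cost $\mu_f=\max\{w(x),w(y)\}$.
- A vertex $t$ is joined to $s$ at cost $w(s)$.

Let $d$ be the shortest-path metric of $\Gamma$. Let $d^\uparrow$ agree with $d$ except that $d^\uparrow(s,t)=2w(s)$. Let $S^-$ consist of $r$ and all vertices $t_f$, and let $S^+=S^-\cup\{t\}$. On the complete graph over $V(\Gamma)$ we consider three instances:
$$J^-=(d,S^-),\qquad J^+=(d,S^+),\qquad J^\uparrow=(d^\uparrow,S^+).$$
Put $W=w(V(G_\varphi))+\sum_f\mu_f$.

**Lemma 7.** *The three instances are metric, and their optimal costs are*
$$\mathrm{opt}(J^-)=W-\alpha,\qquad\mathrm{opt}(J^+)=W+w(s)-\alpha_s,\qquad\mathrm{opt}(J^\uparrow)=W+2w(s)-\alpha .$$
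*Each is at most $60k$. An optimal tree can be constructed in polynomial time from an independent set attaining the value $\alpha$ or $\alpha_s$ in the corresponding formula.*

*Proof.* Let $I$ be an independent set. Its complement $X$ is a vertex cover. Join $r$ to all of $X$, and join each $t_f$ to an endpoint of $f$ in $X$. This is a tree for $J^-$ of cost $W-w(I)$. If $s\notin I$, adding the edge $st$ of cost $w(s)$ gives a tree for $J^+$. For any $I$, adding the edge $rt$ of cost $2w(s)$ gives a tree for $J^\uparrow$. This proves the upper bounds.

For the lower bounds for $J^-$ and $J^+$, it suffices to consider a Steiner tree in $\Gamma$. Root it at $r$, and charge each other vertex for the edge to its parent. Each $t_f$ pays $\mu_f$, and $t$, if present, pays $w(s)$. A vertex $x$ of $G_\varphi$ in the tree pays at least $w(x)$, because no edge of $\Gamma$ at $x$ is cheaper. The vertices of $G_\varphi$ in the tree form a vertex cover, and this cover contains $s$ if $t$ is in the tree. Both lower bounds follow.

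For $y\ne t$ we have $d(t,y)=w(s)+d(s,y)\ge d(r,y)$. Also, $d(s,y)\ge w(s)$ for $y\neq s$. Hence
$$d^\uparrow(t,y)\ge\max\{2w(s),\,d(r,y)\}\qquad\text{for all }y\ne t. \tag{8}$$
In particular, $st$ is still a cheapest edge at $t$, so $d^\uparrow$ is a metric. Take a Steiner tree for $J^\uparrow$ and root it at $r$. Delete $t$ and attach its children directly to $r$. The result is a tree for $J^-$, and by (8) it is cheaper by at least $2w(s)$. This proves the third formula.

Finally, the degree bound gives $\sum_f\mu_f\le7w(V(G_\varphi))$. So all three values are at most $8(2k+5)+4\le60k$. ∎

We now combine the two steps.

**Theorem 2.** *Consider SMT under a single modification of any one of the four types, restricted to inputs in which both instances are metric and the given tree is optimal.*

*(a) There is $\kappa>0$ such that it is NP-hard to achieve the ratio $1+\kappa/\log n$.*

*If Hypothesis 1 holds, there is also $\gamma>0$ such that the following hold for deterministic algorithms.*

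*(b) No approximation scheme runs in time $M^{O(2^{\gamma/\varepsilon})}$ on inputs of length $M$. In particular, none runs in time $2^{2^{o(1/\varepsilon)}}M^{O(1)}$.*

*(c) No polynomial-time algorithm achieves the ratio $1+\gamma/\log\log n$.*

*Proof.* Given a formula $\psi$ of length $N$, choose the instances as follows.

| Modification | Case of Lemma 6 | Old instance | New instance |
|---|---|---|---|
| terminal removal | (B) | $J^+$ | $J^-$ |
| edge cost increase | (B) | $J^+$ | $J^\uparrow$ |
| terminal addition | (A) | $J^-$ | $J^+$ |
| edge cost decrease | (A) | $J^\uparrow$ | $J^+$ |

In every row, Lemmas 6 and 7 turn $I_0$ into an optimal tree for the old instance, whether or not $\psi$ is satisfiable. They also give an explicit number $\tau\le60k$ such that $\mathrm{opt}'=\tau$ if $\psi$ is satisfiable, and $\mathrm{opt}'\ge\tau+\delta$ otherwise. The construction takes time polynomial in $N$.

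Let $\kappa=\delta/61$. Since $(1+\kappa/k)\tau<\tau+\delta$, the cost of any $(1+\kappa/k)$-approximate tree decides whether $\psi$ is satisfiable. As $n\ge2^k$, this proves (a).

Let $\eta$ be as in Hypothesis 1. Since $2^k$ is polynomial in $N$, there is a rational $\theta>0$ with $2^{\theta k}\le N^{\eta/2}$ for all large $N$. Put $\gamma=\kappa\theta$.

For (b), run the scheme with $\varepsilon=\kappa/k$. Then $2^{\gamma/\varepsilon}=2^{\theta k}\le N^{\eta/2}$. So we decide $\psi$ in time $2^{O(N^{\eta/2}\log N)}$, contrary to the hypothesis.

For (c), add $2^{2^{\lceil\theta k\rceil}}$ non-terminals to both instances, each at distance $61k$ from all other vertices. The instances remain metric, since all earlier distances are at most $8$. By Lemma 7 no optimal tree uses a new vertex. Now $\log\log n\ge\theta k$, so the assumed ratio is at most $1+\kappa/k$. The padded input has length $2^{O(N^{\eta/2})}$, and we again contradict the hypothesis. ∎

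*Remark 1.* The dependence on $q$ cannot be made polynomial either, unless P = NP. A minimum spanning tree is optimal when all vertices are terminals, and every other terminal set is reached by fewer than $n$ removals. Since SMT is APX-hard [1], Hypothesis 1 even excludes the running time $2^{O(q^{\gamma'})}M^{O(1)}$ for some fixed $\varepsilon>0$ and $\gamma'>0$.

## 5 Concluding remarks

Table 1 summarizes the results for the two modifications of [3].

| Source | Terminal removal | Edge cost increase | Time |
|---|---|---|---|
| [3] | $1.218$ | $1.279$ | polynomial |
| [11] | $1.204$ | $1.256$ | polynomial |
| [2] | $1+\varepsilon$ | $1+\varepsilon$ | $n^{2^{O(1/\varepsilon^2)}}$ |
| Theorem 1 | $1+\varepsilon$ | $1+\varepsilon$ | $2^{2^{O(1/\varepsilon)}}(m+n\log n)$ |
| Corollary 1 | $1+O(1/\log\log n)$ | $1+O(1/\log\log n)$ | $m\cdot n^{o(1)}$ |

**Table 1.** Ratios for one modification, given an optimal tree. The first two rows use the $(\ln4+\varepsilon)$-approximation for SMT. The last two rows also hold for terminal addition and edge cost decrease.

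Under Hypothesis 1, the optimal dependence on the accuracy is $2^{2^{\Theta(1/\varepsilon)}}$. We do not determine the constant in the top exponent, which in our lower bound comes from the gap in the PCP theorem. For $q$ modifications, we also leave open whether the linear dependence of the exponent on $q$ can be replaced by a smaller power of $q$.
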